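\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{Diag}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\newtheorem{lm}{Lemma}
\newtheorem{theorem}[lm]{Theorem}
\newtheorem{cor}[lm]{Corollary}
\theoremstyle{definition}
\newtheorem{qq}[lm]{Problem}
\newtheorem{eg}[lm]{Example}

\title{Optimizing Susceptibility to Persuasion without a Budget:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Friedkin--Johnsen model, every agent in a network repeatedly mixes an
innate opinion with the average opinion of its neighbors. The weight on the
innate opinion is the agent's resistance. Abebe, Kleinberg, Parkes, and
Tsourakakis raised the following question:
\begin{quotation}
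If every resistance may be chosen from a given closed subinterval of $(0,1]$,
which choice gives the smallest (or largest) sum of equilibrium opinions?
\end{quotation}
Their main theorem says that this unbudgeted problem can be solved in
polynomial time. Their argument relied on a convexity claim that turned out to
be false, and Chan, Liang, and Sozio later proved the theorem through a detailed
analysis of local search. We give a self-contained proof that takes less than a
page. It follows the classical method of policy iteration and applies one
inequality twice, once to bound the number of rounds and once to prove
optimality. For $n$ agents and rational data, an exact optimum is found by
solving at most $n+1$ linear systems. The proof covers every row-stochastic
interaction matrix and allows resistances equal to $1$.
\end{abstract}

\section{Introduction}

The opinions that prevail in a network depend both on what its members believe
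and on how readily they yield to one another. Abebe, Kleinberg, Parkes, and
Tsourakakis \cite{akpt} proposed to treat the second factor as the object of
optimization. They work in a model that goes back to DeGroot \cite{de} and to
Friedkin and Johnsen \cite{fj}. Agent $i$ has an \emph{innate opinion} $s_i$
and a \emph{resistance} $\alpha_i\in(0,1]$. At each step it gives weight
$\alpha_i$ to $s_i$ and the remaining weight to the opinions of its neighbors.

\begin{tcolorbox}
\begin{qq}
\label{prob:informal}
The network and the innate opinions are fixed. Choose each agent's resistance
from a prescribed range so that the sum of the equilibrium opinions is as small
(or as large) as possible.
\end{qq}
\end{tcolorbox}

The problem is called \emph{unbudgeted} because any number of resistances may
be changed. The main theorem of \cite{akpt} (Theorem~7 there) states that it is
solvable in polynomial time. The argument given for it claims that the
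objective is convex. Chan, Liang, and Sozio \cite{cls} observed that convexity
fails and gave a different proof, which also appears in the joint version
\cite{joint} of the two papers. That proof determines the signs of the partial
derivatives of the objective and reduces the search to the corners of the
feasible box. It then proves a technical switching lemma about pairs of agents,
deduces that local optima are global, and finally bounds the length of a local
search. It is the only correct proof we know of in the literature on this
problem.

\spara{The Present Work.} We prove the theorem without studying the shape of
the objective. Instead we look at a single step of the dynamics, taken from the
current equilibrium. The best resistances for that one step are obvious: an
agent should resist as little as possible if its neighbors' average is below
its innate opinion, and as much as possible otherwise. Since the dynamics
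preserve order, adopting this choice raises no equilibrium opinion. Hence the
set of agents who should yield can only grow. Once it stops growing, no choice
of resistances lowers any opinion in one step, and by order preservation none
does so in the limit.

This argument uses no derivatives, no identities for entries of inverse
matrices, no separate reduction to corners, and no switching lemma. Its only
computational tool is Gaussian elimination. It also does without two
assumptions of \cite{joint}, namely that the interaction matrix is irreducible
and that the upper bounds are less than $1$, so it covers the statement of
\cite{akpt} in full.

Our contribution is the proof. The algorithm is essentially the local search of
\cite{cls,joint}, and the technique is that of policy iteration
\cite{howard,denardo}. Section~\ref{sec:related} gives the details of both
debts.

\section{Model}
\label{sec:model}

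Let $V=[n]$ be the set of agents, let $s\in[0,1]^n$ be their innate opinions,
and let $P$ be an $n\times n$ row-stochastic matrix, that is, a nonnegative
matrix whose rows sum to $1$. We are also given bounds
$0<\ell_i\le u_i\le 1$, and we call a resistance vector $\alpha$
\emph{feasible} if $\ell_i\le\alpha_i\le u_i$ for all $i$. All input numbers
are rationals written in binary. The setting of \cite{akpt} is the special case
in which all agents share one interval $[\ell,u]$ and $(Px)_i$ is the average
of $x$ over the neighbors of $i$ in an undirected graph. Inequalities between
vectors are meant coordinatewise.

For feasible $\alpha$, one step of the dynamics replaces the opinion vector $x$
by $F_\alpha(x)$, where
\begin{equation}
\label{eq:dynamics}
F_\alpha(x)_i=\alpha_i s_i+(1-\alpha_i)(Px)_i .
\end{equation}
The coefficients of $x$ in \eqref{eq:dynamics} are nonnegative, so $F_\alpha$
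\emph{preserves order}: $x\le y$ implies $F_\alpha(x)\le F_\alpha(y)$. They sum
to $1-\alpha_i<1$, so $F_\alpha$ is a contraction in the maximum norm. From any
starting vector, its iterates therefore converge to its unique fixed point, the
\emph{equilibrium} $z(\alpha)$. Equivalently, $z(\alpha)$ is the unique
solution of
\begin{equation}
\label{eq:system}
\bigl(I-(I-A)P\bigr)z=As,\qquad A=\diag(\alpha).
\end{equation}

\begin{tcolorbox}
\begin{qq}[Unbudgeted Opinion Minimization and Maximization]
\label{prob:formal}
Find a feasible $\alpha$ that minimizes (respectively, maximizes)
$f(s,\alpha)=\sum_{i\in V}z_i(\alpha)$.
\end{qq}
\end{tcolorbox}

The failure of convexity found in \cite{cls} is already visible with two
agents. The following example is not needed for the proof.

\begin{eg}
Let the network be a single edge and let $s=(1,0)$. Solving \eqref{eq:system}
gives
\[
f(s,\alpha)=\frac{\alpha_1(2-\alpha_2)}{\alpha_1+\alpha_2-\alpha_1\alpha_2}.
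\]
At $\alpha=(a,\frac12)$ this equals $3a/(1+a)$, which is strictly concave in
$a$. At $\alpha=(\frac12,\frac1y)$ it equals $2-3/(1+y)$, which is strictly
concave in $y$. Thus $f$ is convex neither in the resistances nor in their
reciprocals, which are the variables used in \cite{akpt}.
\end{eg}

\section{Unbudgeted Opinion Optimization}
\label{sec:unbudgeted}

We treat minimization first and then obtain maximization by symmetry.

\subsection{Unbudgeted Opinion Minimization}

The algorithm maintains the set $T$ of agents who are told to yield.

\begin{algorithm}[H]
\caption{Opinion minimization}
\label{alg:min}
\begin{algorithmic}[1]
\STATE $T_0\leftarrow\emptyset$
\FOR{$t=0,1,2,\dots$}
\STATE Set $\alpha^t_i\leftarrow\ell_i$ for $i\in T_t$, and
       $\alpha^t_i\leftarrow u_i$ for $i\notin T_t$. \label{line:alpha}
\STATE Compute $z^t\leftarrow z(\alpha^t)$ from \eqref{eq:system}.
\STATE $T_{t+1}\leftarrow\{i\in V:(Pz^t)_i<s_i\}$
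\STATE If $T_{t+1}=T_t$, return $\alpha^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $P$ be row-stochastic, $s\in[0,1]^n$, and $0<\ell_i\le u_i\le1$ for all
$i$, with all data rational. Algorithm~\ref{alg:min} stops within $n+1$ rounds,
and its output $\alpha^*$ satisfies $z(\alpha^*)\le z(\beta)$ for every
feasible $\beta$. Consequently, unbudgeted opinion minimization can be solved
exactly in polynomial time.
\end{theorem}

We need one observation, which lets a single step of the dynamics locate the
equilibrium.

\begin{lm}
\label{lm:step}
Let $\alpha$ be feasible and $x\in\mathbb{R}^n$. If $F_\alpha(x)\le x$, then
$z(\alpha)\le x$. If $F_\alpha(x)\ge x$, then $z(\alpha)\ge x$.
\end{lm}

\begin{proof}
In the first case, order preservation gives
$x\ge F_\alpha(x)\ge F_\alpha(F_\alpha(x))\ge\cdots$, and this sequence
converges to $z(\alpha)$. For the second case, reverse the inequalities.
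\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $T_t$, $\alpha^t$, $z^t$ as defined for all $t\ge0$, by ignoring the
stopping test. For feasible $\beta$, equation \eqref{eq:dynamics} gives
\[
F_\beta(z^t)_i=(Pz^t)_i+\beta_i\bigl(s_i-(Pz^t)_i\bigr).
\]
The coefficient of $\beta_i$ is positive exactly when $i\in T_{t+1}$. So the
right-hand side is minimized by $\beta_i=\ell_i$ if $i\in T_{t+1}$, and by
$\beta_i=u_i$ otherwise. In other words,
\begin{equation}
\label{eq:key}
F_{\alpha^{t+1}}(z^t)\le F_\beta(z^t)\qquad\text{for every feasible }\beta .
\end{equation}

\emph{Number of rounds.} Take $\beta=\alpha^t$ in \eqref{eq:key}. The
right-hand side becomes $z^t$, so Lemma~\ref{lm:step} gives $z^{t+1}\le z^t$.
Then $Pz^{t+1}\le Pz^t$, and hence $T_{t+1}\subseteq T_{t+2}$. As $T_0$ is
empty, we have $T_0\subseteq T_1\subseteq T_2\subseteq\cdots\subseteq V$.
Therefore $T_{t+1}=T_t$ for some $t\le n$.

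\emph{Optimality.} When $T_{t+1}=T_t$ we have $\alpha^{t+1}=\alpha^t$, so the
left-hand side of \eqref{eq:key} is $z^t$. Lemma~\ref{lm:step} now gives
$z^t\le z(\beta)$ for every feasible $\beta$. Summing the coordinates yields
$f(s,\alpha^t)\le f(s,\beta)$.

\emph{Running time.} Each $\alpha^t_i$ is one of the input numbers
$\ell_i,u_i$, so the bit length of the system \eqref{eq:system} is bounded by
one polynomial in the input length for all rounds. Gaussian elimination solves
a nonsingular rational $n\times n$ system exactly, with $O(n^3)$ arithmetic
operations on numbers of polynomial bit length \cite{edmonds}. The whole
algorithm thus uses $O(n^4)$ such operations.
\end{proof}

\begin{eg}
\label{eg:path}
Take the path on agents $1,2,3$ with $s=(0,\frac12,1)$ and common interval
$[\frac12,1]$. The algorithm starts with $z^0=s$ and finds $T_1=\{3\}$. Next,
$z^1=(0,\frac12,\frac34)$. The neighbors of agent $2$ now average
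$\frac38<s_2$, so $T_2=\{2,3\}$. Finally $z^2=(0,\frac37,\frac57)$ and
$T_3=T_2$. The output is $\alpha^*=(1,\frac12,\frac12)$, with value $\frac87$.
\end{eg}

\subsection{Unbudgeted Opinion Maximization}

As in \cite{akpt}, it suffices to reflect the opinions.

\begin{cor}
\label{cor:max}
Under the hypotheses of Theorem~\ref{thm:main}, running
Algorithm~\ref{alg:min} with innate opinions $\vec1-s$ solves unbudgeted
opinion maximization exactly in polynomial time.
\end{cor}

\begin{proof}
Since $P\vec1=\vec1$, a vector $z$ solves \eqref{eq:system} for $s$ if and only
if $\vec1-z$ solves it for $\vec1-s$. Hence
$f(\vec1-s,\alpha)=n-f(s,\alpha)$.
\end{proof}

The algorithm only ever uses the endpoints $\ell_i$ and $u_i$, whereas $\beta$
in Theorem~\ref{thm:main} ranges over the whole feasible box. So the existence
of an optimum with extreme resistances \cite[Theorem~6]{akpt} comes out as a
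by-product for both unbudgeted problems.

\section{Related Work}
\label{sec:related}

\spara{Susceptibility to Persuasion.} The problem and the statement of
polynomial solvability are due to Abebe et al.\ \cite{akpt}. The work closest to
ours is that of Chan, Liang, and Sozio \cite{cls}, which we describe using the
numbering of \cite{joint}. There $P$ is irreducible and $0<\ell_i<u_i<1$.
Lemmas~5.1--5.3 establish identities for inverse matrices and the signs of the
partial derivatives, and Corollary~5.4 reduces the problem to extreme
resistances. Lemmas~5.6 and~5.7 prepare for the Switching Lemma~5.8, which
excludes discrete saddle points involving two agents. Lemma~5.9 shows that a
non-optimal solution can be improved at one agent. Lemma~6.1 shows that a search
started at the upper bounds changes each agent at most once. Our
Lemma~\ref{lm:step} and the two uses of \eqref{eq:key} replace this entire
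chain.

The idea of starting at the upper bounds and lowering resistances irrevocably
is theirs. Their Lemma~5.2 also contains the quantity $s_i-(Pz)_i$, and shows
that all equilibrium opinions respond to $\alpha_i$ in the same direction. They
state the criterion in terms of $s_i-z_i=(1-\alpha_i)(s_i-(Pz)_i)$. We keep
$s_i-(Pz)_i$, which remains informative when $\alpha_i=1$, as in the first
round of Example~\ref{eg:path}. More recent papers optimize resistances for
other objectives, such as robustness to uncertain innate opinions \cite{robust}
and the accuracy of a crowd's estimate \cite{tian}.

\spara{Policy Iteration.} Equilibrium opinions are expected payoffs of an
absorbing random walk \cite{gtt,akpt}. At agent $i$ the walk ends with payoff
$s_i$ with probability $\alpha_i$, and otherwise it moves according to $P$.
Choosing $\alpha$ is therefore a Markov decision problem, and
Algorithm~\ref{alg:min} is Howard's policy iteration \cite{howard} for it.
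Lemma~\ref{lm:step}, and its use to prove improvement and optimality, are
standard in that theory \cite{blackwell,denardo}. The same viewpoint has been
applied to PageRank optimization \cite{cjb,fabg}, but we have not seen it
applied to Problem~\ref{prob:formal}. One could also obtain polynomial
solvability from the linear programming formulation of Markov decision
problems, at the price of invoking a polynomial-time algorithm for linear
programming.

\spara{Optimal Stopping.} On general Markov decision problems, policy iteration
can take exponentially many rounds \cite{fearnley}. It is fast here because the
sets $T_t$ are nested. Nested sets play the same role in Sonin's elimination
algorithm for optimal stopping \cite{sonin} and in Chandrasekaran's algorithm
for linear complementarity problems with a $Z$-matrix \cite{chandra}. Indeed,
when every $u_i$ equals $1$, choosing $\alpha_i=u_i$ amounts to stopping the
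walk at $i$. Our proof does not rely on any of the results cited in this
section.

\section{Conclusion}

For resistances in closed subintervals of $(0,1]$, the tractability of
unbudgeted opinion optimization comes from two features of the update rule. It
preserves order, and an agent's best resistance for one step is decided by
comparing its neighbors' average with a fixed threshold. The argument needs the
agents' resistances to be chosen independently, since \eqref{eq:key} minimizes
all coordinates at once. A budget removes this independence. The problem is
known to become $\mathbf{NP}$-hard when one limits either the number of agents
changed \cite{akpt,joint} or the total amount of change \cite{cl}, and we make
no new claim about those versions.

\end{document}
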